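# Weights That Make the Weighted Likelihood Bootstrap Correct to Any Order in Smooth Parametric Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The weighted likelihood bootstrap (WLB) is known to be a first-order correct approximation to a posterior distribution. We give a recipe for its weights that attains any prescribed order. Consider an independent sample from a correctly specified, sufficiently smooth model of fixed dimension $d$ that satisfies Wald's consistency condition, and a positive prior density with $k-1$ Lipschitz derivatives. The total variation error of the recipe is almost surely $O(n^{-k/2})$. The weights are bounded. They are independent if the score is not confined to an algebraic cone of degree $k+1$, and otherwise they are tied in groups of at most $d$ observations. Under additional moment conditions, and if the score is not confined to a quadratic cone, gamma weights given in closed form have error $O_p(n^{-1})$. Examples show that, for bounded independent weights, the exponent cannot be improved and the cone condition cannot be dropped.

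*Keywords*: BAYESIAN BOOTSTRAP; HIGHER ORDER ASYMPTOTICS; RANDOM WEIGHTING; SADDLEPOINT APPROXIMATION; TOTAL VARIATION

## 1. INTRODUCTION

This paper asks how accurately a posterior distribution can be simulated by maximizing a randomly weighted likelihood. Newton and Raftery (1994) proposed this method, the WLB, as a parametric extension of Rubin's (1981) Bayesian bootstrap. Their main theorem states that, with uniform Dirichlet weights, the maximizer has the same normal limit as the posterior. They found agreement at the next order only for special models and priors. In their Sections 4 and 8 they raised the problem of finding a general recipe for weights that use the model and the prior. Later work has added the prior as a penalty, but this does not give second-order correctness in general (Pompe, 2021).

We solve the problem, to every order, for smooth and correctly specified models of fixed dimension with smooth priors. The objective function remains the weighted likelihood, and there is no penalty, transformation or resampling step. Some restriction on the weights is needed for the problem to have content, since otherwise one could draw a parameter from the posterior and then find weights that return it. Our weights of arbitrary order are bounded and independent, or independent between groups of at most $d$ observations when the score is algebraically degenerate. Their laws are calculated without integrating over the parameter space.

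Two recipes are described in Section 2, and their accuracy is stated in Section 3. Section 4 derives an expansion of the WLB density, from which the theorems are proved in Section 5. Related work is discussed in Section 6.

## 2. THE METHOD

Let $x_1,\dots,x_n$ be independent with density $f_{\theta_0}$, where $\theta_0$ is interior to $\Theta\subset\mathbb R^d$. Put $l_i(\theta)=\log f_\theta(x_i)$ and $\bar l=n^{-1}\sum l_i$. A WLB draw $\tilde\theta$ maximizes $\sum w_il_i(\theta)$ for random weights $w_i$, and $Q_n$ denotes its law given the data. The prior density is $\pi$, and the posterior $\Pi_n$ has density $\pi_n$. Uniform Dirichlet weights give the same $Q_n$ as independent unit exponential weights.

Let $\hat\theta$ be the maximum likelihood estimate, and write $u=\theta-\hat\theta$. Define
$$\psi_i(u)=\nabla l_i(\hat\theta+u),\qquad H_i(u)=-\nabla^2l_i(\hat\theta+u),$$
omitting the argument when $u=0$. Put $I_n=n^{-1}\sum\psi_i\psi_i^T$ and $J_n=n^{-1}\sum H_i$. Vectors and arrays carry the Euclidean norm. A *form* is a homogeneous polynomial, identified with its symmetric array of coefficients.

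### 2.1. *Gamma Weights*

Calculate a vector $b$ and a symmetric matrix $\Omega$ from
$$b=\nabla\log\pi(\hat\theta)+\frac1n\sum_iH_iJ_n^{-1}\psi_i,\qquad \frac1n\sum_i(\psi_i^T\Omega\psi_i)\,\psi_i\psi_i^T=J_n-I_n .$$
Draw independent gamma weights with means and variances
$$\mu_i=1+n^{-1}\psi_i^TI_n^{-1}b,\qquad v_i=1+\psi_i^T\Omega\psi_i. \tag{1}$$
If these quantities are undefined or not all positive, use exponential weights. Under the conditions of Theorem 2(b) this happens only finitely often.

The means insert the prior, and the variances correct for the random difference between $I_n$ and $J_n$. For Bernoulli data, for example, $\Omega=0$ and $b$ is the derivative of $\log\{\pi(\theta)\theta(1-\theta)\}$ at $\hat\theta$. There is thus no correction under the prior $1/\{\theta(1-\theta)\}$, for which Dirichlet weights are exact.

### 2.2. *Bounded Weights of Any Order*

Fix $k\ge1$ and put $p=k+1$. We first need bounded variables whose first $p$ cumulants can be varied freely. Consider densities $\phi(y-A)P(y-A)$ on $[0,2A]$, where $\phi$ is the standard normal density and $P$ is a polynomial of degree at most $p$. Prescribing the first $p$ cumulants determines $P$ through a linear system for the moments of orders $0,\dots,p$.

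The moment matrix of $\phi$ on $[-A,A]$ differs from that on the whole line by $O(A^{2p}e^{-A^2/2})$. Hence, for large $A$, the cumulants $(A,1,0,\dots,0)$ give $P\ge3/4$ on $[-A,A]$. Fix such an $A$. Fix also $\eta\in(0,1/2)$ such that $P\ge1/2$ whenever each cumulant is within $\eta$ of these values. We call such cumulants *admissible*.

Choose a small radius $\rho$, a threshold $\tau$ and an integer $L$. Let $R$ be the set of multiples $i\le n$ of $L$ for which the derivatives of $l_i$ of orders $1,\dots,k+4$ are bounded by $\tau$ on $|u|\le\rho$. Put $\psi_i^*=\psi_i/(1+|\psi_i|)$. Given forms $q=(q_1,\dots,q_p)$, with $q_r$ of degree $r$, set
$$w_i=1+L^{1/2}\xi_i\quad(i\in R),\qquad w_i=1\quad(i\notin R). \tag{2}$$
The $\xi_i$ are drawn independently from the family above, with cumulants
$$A+q_1(\psi_i^*),\qquad 1+q_2(\psi_i^*),\qquad L^{1-r/2}q_r(\psi_i^*)\quad(3\le r\le p). \tag{3}$$
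The factors $L^{1-r/2}$ are the point of the construction. When $L$ is large, small changes in the laws of the $\xi_i$ have large effects on the higher cumulants of the weighted score.

To choose $q$, let $\chi_i(z)=\log E\exp(zw_i)$ and
$$K(s,u)=\frac1n\sum_i\chi_i\{s^T\psi_i(u)\},\qquad \Lambda(u)=\min_sK(s,u). \tag{4}$$
Lemma 1 below approximates the WLB density by $(n/2\pi)^{d/2}e^{n\Lambda(u)}a(u)$, where $a=\sum_{j<k}a_jn^{-j}$ is an explicit saddlepoint series. Let $\Psi(q)$ and $\Gamma(q)$ list the Taylor coefficients at $u=0$, of degrees $1,\dots,p$, of $\Lambda$ and $\log a$ respectively. Let $\varpi$ list those of $\log\pi(\hat\theta+u)$ of degrees $1,\dots,k-1$, followed by zeros. The recipe has two steps.

(a) Find $q^0$ such that $\Psi(q^0)$ equals the corresponding list for $\bar l(\hat\theta+u)$. This takes $p$ successive linear solves, given in Section 5.1.

(b) Starting from $q^0$, make $k$ updates
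$$q\leftarrow q-\dot\Psi(q^0)^{-1}\big[\Psi(q)-\Psi(q^0)+n^{-1}\{\Gamma(q)-\varpi\}\big], \tag{5}$$
where $\dot\Psi$ is the Jacobian of $\Psi$.

These calculations are done once and serve for all draws.

There is also a *tied version*, for $L\ge d$. For each multiple $i$ of $L$, draw $\alpha_{i0},\dots,\alpha_{i,d-1}$ independently and uniformly from $[0,(3/d)^{1/2}]$, and thereafter treat them as part of the data. Define $R$ and $\psi_i^*$ by using $l_i^\circ=\sum_j\alpha_{ij}l_{i-j}$ in place of $l_i$. For $i\in R$ put $w_{i-j}=1+L^{1/2}\alpha_{ij}\xi_i$, and let all other weights be 1. The objective function is then
$$\sum_{i=1}^nl_i+\sum_{i\in R}L^{1/2}\xi_i\,l_i^\circ,$$
and (4) is formed from this list of independently weighted terms.

## 3. ASYMPTOTIC ACCURACY

Let $\psi=\nabla\log f_{\theta_0}(X)$ be the score of a generic observation. We use the following conditions.

**(C1)** On a closed ball $B_0$ centred at $\theta_0$, of radius greater than $\rho$, $\log f_\theta(x)$ has $k+4$ continuous derivatives in $\theta$. The envelope
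$$F(x)=1+\max_{1\le r\le k+4}\sup_{B_0}|\nabla^r\log f_\theta(x)|$$
is integrable. Also $E\psi=0$, and $I=E\psi\psi^T=-E\nabla^2\log f_{\theta_0}(X)$ is finite and positive definite.

**(C2)** For each $\epsilon>0$ there are finitely many integrable functions $h_j$, with negative means, such that every $\theta$ with $|\theta-\theta_0|\ge\epsilon$ satisfies $\log f_\theta-\log f_{\theta_0}\le h_j$ for some $j$.

**(C3)** The prior is proper. Near $\theta_0$ its density is positive and has Lipschitz derivatives of order $k-1$.

**(C4)** No non-zero form of degree $k+1$ vanishes almost surely at $\psi$.

Condition (C2) is the covering property in Wald's (1949) consistency proof. Condition (C4) is automatic when $d=1$. It also holds whenever $\psi/|\psi|$ has an absolutely continuous component on the sphere. Write $\|Q_n-\Pi_n\|$ for the supremum of the difference in probability over all Borel sets.

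**Theorem 1.** *Fix $k\ge1$ and assume (C1)–(C4). Choose $\tau$, and then $L$, sufficiently large, independently of $n$. There are constants $C,\delta>0$ for which the following holds almost surely, for all large $n$. The weights (2) are well defined, are independent given the data, and lie in $[1,C]$. On $|\theta-\hat\theta|<\delta$ the law $Q_n$ has a density $g_n$ with*
$$\left|\log\frac{g_n(\theta)}{\pi_n(\theta)}\right|\le C\big(n^{-k/2}+n|\theta-\hat\theta|^{k+2}\big). \tag{6}$$
*Moreover,*
$$\|Q_n-\Pi_n\|\le Cn^{-k/2}.$$
*Without (C4), the same bounds hold for the tied version, whose weights are bounded and independent between groups of at most $d$ observations.*

By (6), the ratio of the densities tends to 1 out to $o(n^{1/2-1/(k+2)})$ posterior standard deviations.

**Theorem 2.** *Assume (C1)–(C3) with $k=2$. Suppose that $F$ and the $h_j$ have finite moments of all orders, and that Bartlett's (1953) identity $E\{\nabla^3f_{\theta_0}(X)/f_{\theta_0}(X)\}=0$ holds.*

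(a) *With uniform Dirichlet weights, $\|Q_n-\Pi_n\|=O\{(\log\log n/n)^{1/2}\}$ almost surely.*

(b) *Suppose also that no non-zero quadratic form vanishes almost surely at $\psi$. With the gamma weights (1), $\|Q_n-\Pi_n\|$ is $O_p(n^{-1})$, and is almost surely $O\{n^{-1}(\log\log n)^{1/2}\}$.*

Part (a) gives a rate, uniform over Borel sets, for the first-order theorem of Newton and Raftery. Part (b) says that the closed form recipe is second order correct for every prior satisfying (C3). The next result shows the limits of Theorem 1.

**Theorem 3.** (a) *For each $k$ there are a model and a prior satisfying (C1)–(C4) with the following property. For any independent weights in a fixed interval $[1,C]$, however their laws depend on the data, $\limsup n^{k/2}\|Q_n-\Pi_n\|>0$ almost surely.*

(b) *There are a model and a prior satisfying (C1)–(C3) for every $k$ such that, for any independent positive weights, $\liminf n\|Q_n-\Pi_n\|>0$ almost surely.*

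## 4. THE DENSITY OF THE WEIGHTED LIKELIHOOD BOOTSTRAP

In this section the data are fixed. The $l_i$ may be any smooth functions, and there may be up to $2n$ of them, so the tied version is included. The weights are independent and non-negative, and $w_i=1$ outside a set $R$. Let $F_i\ge1$ bound the derivatives of $l_i$ of orders $1,\dots,k+4$ on $|u|\le\rho$, and let $F_*=\max_{i\in R}F_i$.

With $\kappa_r$ denoting the $r$th cumulant, put
$$S(u)=\sum w_i\psi_i(u),\qquad H(u)=\sum w_iH_i(u),$$
$$T_r=\frac1n\sum\kappa_r(w_i)\psi_i^{\otimes r},\qquad J_w=\frac1n\sum E(w_i)H_i .$$
We assume the following, with constants that do not depend on $n$.

**(D1)** $n^{-1}\sum F_i\le C$, $\ n^{-1}\sum_RF_i^m\le C_m$ for every $m$, and $F_*\le n^{1/4}$.

**(D2)** The eigenvalues of $n^{-1}\sum_R\psi_i\psi_i^T$ and of $J_w$ are at least $c>0$.

**(D3)** For $i\in R$ we have $E\exp(2cw_i)\le C$ and
$$|Ee^{(z+\mathrm it)w_i}|\le(1+ct^2)^{-1/4}Ee^{zw_i}\qquad(|z|\le c,\ t\in\mathbb R).$$

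Define
$$g^*(u)=(2\pi)^{-d}\int E\big[\det H(u)\,e^{\mathrm it^TS(u)}\big]\,dt .$$

**Lemma 1.** *There is $\delta>0$ such that the following holds for large $n$, if $|T_1|\le\delta/F_*$, uniformly on $U=\{|u|\le\delta/F_*\}$. The minimum in (4) is attained at a unique point $s(u)=O(|T_1|+|u|)$. For each $M\ge1$,*
$$g^*(u)=\Big(\frac n{2\pi}\Big)^{d/2}e^{n\Lambda(u)}\Big\{\sum_{j<M}a_j(u)n^{-j}+O(n^{-M})\Big\}. \tag{7}$$
*Here $a_0=\det\bar H/(\det V)^{1/2}$, where*
$$\bar H=\frac1n\sum\chi_i'\{s(u)^T\psi_i(u)\}H_i(u),\qquad V=\nabla_s^2K\{s(u),u\}.$$
*The function $a_0$ is bounded away from 0. The $a_j$ are bounded, and $\Lambda$ and the $a_j$ have bounded derivatives of orders $1,\dots,k+2$.*

*Proof.* By (D3), for $i\in R$ the functions $\chi_i$ are analytic on a fixed complex disc about 0, and their derivatives of each order are uniformly bounded there. Letting $t\to0$ in (D3) gives $\chi_i''(z)\ge c/2$ for real $|z|\le c$. For $i\notin R$, $\chi_i(z)=z$.

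Take $|s|\le c_1/F_*$ and $u\in U$, with $c_1$ and $\delta$ small. By (D1), the derivatives of $K$ of any fixed order in $s$, and of order at most $k+3$ in $u$, are bounded. By (D2), $\nabla_s^2K$ is uniformly positive definite. Also $|\nabla_sK(0,u)|\le|T_1|+C|u|$. For small $\delta$ this gives the assertion about $s(u)$, and the implicit function theorem bounds the derivatives of $s$ and $\Lambda$. Since $\bar H=J_w+O(|u|+|s(u)|)$, $a_0$ is bounded below.

For a unit vector $e$ and $u\in U$, the average $n^{-1}\sum_R\{e^T\psi_i(u)\}^2$ is bounded below, and the corresponding average of fourth powers is bounded above. By the Cauchy–Schwarz inequality there is $c_2>0$ such that at least $c_2n$ indices in $R$ have $|e^T\psi_i(u)|\ge c_2$.

Expand $\det\{H(u)/n\}$ as a sum of terms $w_{i_1}\cdots w_{i_d}$, with coefficients bounded by $Cn^{-d}F_{i_1}\cdots F_{i_d}$. In each term apply the second part of (D3) to the weights that do not appear. For those that do, use $Ew_i^je^{zw_i}\le CEe^{zw_i}$. This gives, for $s=0$ and for $s=s(u)$,
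$$\big|E\big[\det\{H(u)/n\}\,e^{(s+\mathrm it)^TS(u)}\big]\big|\le Ce^{nK(s,u)}(1+c_3|t|^2)^{-c_3n}. \tag{8}$$

It follows that the signed measure $E[\det H(u);\,S(u)\in dy]$ and its tilt by $e^{s(u)^Ty}$ both have continuous densities. These densities agree at $y=0$. We may therefore replace $\mathrm it$ by $s(u)+\mathrm it$ in the definition of $g^*$.

Substitute $t=z/\sqrt n$. By (8), the region $|z|>\log n$ contributes $O(n^{-m})e^{n\Lambda(u)}$ for every $m$. On the remaining region all arguments of the $\chi_i$, $i\in R$, lie in the disc of analyticity, because $F_*\le n^{1/4}$. Writing $\zeta=s(u)+\mathrm iz/\sqrt n$, the formula for moments in terms of cumulants gives
$$E\big[\det\{H(u)/n\}\,e^{\zeta^TS(u)}\big]=e^{nK(\zeta,u)}\sum_{j=0}^{d-1}n^{-j}D_j(\zeta,u).$$
Each $D_j$ is a polynomial in the averages $n^{-1}\sum\chi_i^{(r)}\{\zeta^T\psi_i(u)\}H_i(u)^{\otimes r}$, $r\le d$. In particular $D_0\{s(u),u\}=\det\bar H$.

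Expand about $\zeta=s(u)$, where $\nabla_sK=0$. The last display becomes
$$e^{n\Lambda(u)}e^{-z^TVz/2}\Big[\sum_{j<2M}n^{-j/2}P_j(z,u)+O\{n^{-M}(1+|z|)^{C}\}\Big],$$
where $P_j$ is a polynomial in $z$ with the parity of $j$. The odd terms integrate to 0, and (7) follows with
$$a_j(u)=(2\pi)^{-d/2}\int e^{-z^TVz/2}P_{2j}(z,u)\,dz .$$
Thus $a_j$ is $(\det V)^{-1/2}$ times a polynomial in $V^{-1}$ and in the $\zeta$-derivatives of $K$ and the $D_j$ at $s(u)$. Its derivatives are bounded by (D1). ∎

Let $B$ be a closed ball whose interior contains $\hat\theta+U$. Let $\mathcal E$ be an event on which $H$ is positive definite throughout $B$ and the weighted likelihood attains its global maximum only in the interior of $B$. Write $\phi_\epsilon$ for the $N(0,\epsilon^2\mathrm{Id})$ density.

**Lemma 2.** *In the setting of Lemma 1, suppose that $E[1_{\mathcal E^c}|\det H(u)|\,\phi_\epsilon\{S(u)\}]\le e_n$ for all $u\in U$ and $\epsilon>0$. Then the measure $P(\mathcal E,\ \tilde\theta-\hat\theta\in du)$ has a density within $e_n$ of $g^*$ on the interior of $U$.*

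*Proof.* Let $h$ be continuous, with compact support in the interior of $U$. On $\mathcal E$ the map $S$ is injective on $B-\hat\theta$, its Jacobian has absolute value $\det H$, and its only zero there is $\tilde\theta-\hat\theta$. By a change of variables,
$$\int h(u)\det H(u)\,\phi_\epsilon\{S(u)\}\,du$$
is then bounded by $\sup|h|$ and tends to $h(\tilde\theta-\hat\theta)$ as $\epsilon\to0$. By (8) and Fourier inversion, $E[\det H(u)\,\phi_\epsilon\{S(u)\}]\to g^*(u)$ boundedly on $U$. Taking expectations gives
$$\Big|E\{1_{\mathcal E}\,h(\tilde\theta-\hat\theta)\}-\int hg^*\Big|\le e_n\int|h|. \qquad ∎$$

## 5. PROOFS OF THE THEOREMS

Statements about the data hold almost surely for all large $n$. Let $\lambda$ be the smallest eigenvalue of $I$. Fix a closed ball $B\subset B_0$, centred at $\theta_0$, on which $\pi$ is bounded away from 0 and $\infty$ and
$$E\sup_B|\nabla^2l_1(\theta)-\nabla^2l_1(\theta_0)|\le\lambda/4 .$$
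Let $h_j$ be the functions that (C2) supplies for its radius.

By the strong law, the eigenvalues of $-\nabla^2\bar l$ are at least $\lambda/2$ on $B$, and $\bar l\le\bar l(\theta_0)-c$ outside the interior of $B$. Consequently $\hat\theta-\theta_0=O(|\nabla\bar l(\theta_0)|)\to0$, $J_n\to I$, and
$$\pi_n(\theta)\le Cn^{d/2}e^{-cn|u|^2}\ \text{ on }B,\qquad \Pi_n(B^c)\le Ce^{-cn}. \tag{9}$$

We shall use the following normalization argument twice. Suppose that $Q_n$ and $\Pi_n$ each give mass at least $1-e_n$ to a set $W$. Suppose that, on $W$, $Q_n$ is within total mass $e_n$ of a measure with density $C_n\pi_n\exp(r_n)$. Put $e_n'=\int_W|\exp(r_n)-1|\,\pi_n$. If $e_n+e_n'\to0$, integration over $W$ shows that
$$C_n=1+O(e_n+e_n'),\qquad\text{and hence}\qquad \|Q_n-\Pi_n\|=O(e_n+e_n'). \tag{10}$$

### 5.1. *Proof of Theorem 1*

*Step 1: the linear maps.* Write $\operatorname{ave}$ for $(L/n)\sum_{i\in R}$, and put $\epsilon(\tau)=E(F+|\psi|^2;\,F>\tau)$, which tends to 0 as $\tau\to\infty$. The set $R$ contains every multiple $i\le n$ of $L$ with $F(x_i)\le\tau$. On $R$ we have $|\psi_i-\nabla l_i(\theta_0)|\le\tau|\hat\theta-\theta_0|$. The strong law along the multiples of $L$ therefore gives
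$$|\operatorname{ave}\psi_i|\le\epsilon(\tau)+o(1),\qquad|\operatorname{ave}\psi_i\psi_i^T-I|\le\epsilon(\tau)+o(1).$$

For forms $q$ of degree $r\le p$, define $G_rq=\operatorname{ave}\{q(\psi_i^*)\psi_i^{\otimes r}\}$. Then
$$\langle G_rq,q\rangle=\operatorname{ave}\{q(\psi_i)^2(1+|\psi_i|)^{-r}\}.$$
Condition (C4) extends to all degrees $r\le p$, on multiplying by a power of a co-ordinate. Hence $E\{q(\psi)^2(1+|\psi|)^{-r};\,F\le\tau_0\}$ is positive definite in $q$ for some $\tau_0$. It follows that $\|G_r^{-1}\|\le1/\gamma$ eventually, where $\gamma>0$ depends neither on $\tau\ge\tau_0$ nor on $L$.

From (2), (3) and $\sum\psi_i=0$,
$$T_1=L^{-1/2}(A\operatorname{ave}\psi_i+G_1q_1),\qquad T_2=\operatorname{ave}\psi_i\psi_i^T+G_2q_2,\qquad T_r=G_rq_r\quad(3\le r\le p),$$
$$J_w=J_n+L^{-1/2}\operatorname{ave}\big[\{A+q_1(\psi_i^*)\}H_i\big].$$

*Step 2: matching the likelihood.* Choose $q_1^0$ so that $T_1=0$, and then $q_2^0$ so that $T_2=J_wJ_n^{-1}J_w$. Step 1 gives
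$$|q_1^0|\le A\epsilon(\tau)/\gamma+o(1),\qquad |q_2^0|\le\epsilon(\tau)/\gamma+C_\tau L^{-1/2}+o(1).$$
Fix $\tau$ so large that $\epsilon(\tau)<\lambda/2$ and both bounds are below $\eta/2$ for all large $L$ and $n$.

Since $T_1=0$, we have $s(u)=Nu+O(|u|^2)$ with $N=T_2^{-1}J_w$, and
$$\Lambda(u)=-\tfrac12u^TJ_wT_2^{-1}J_wu+O(|u|^3)=-\tfrac12u^TJ_nu+O(|u|^3).$$
Thus $\Lambda$ matches $\bar l$ in degrees 1 and 2.

Now let $3\le r\le p$. Terms of $K$ of degree greater than $r$ in $s$ affect $\Lambda$ only by $O(|u|^{r+1})$. Adding the term of degree $r$ in $s$ to the lower terms changes the local minimum by the value of that term at the previous minimizer, up to $O(|u|^{2r-2})$. Therefore the Taylor term of degree $r$ in $\Lambda$ is
$$\frac1{r!}\,T_r(Nu)+\mathcal R_r(u). \tag{11}$$
The coefficients of $\mathcal R_r$ are universal polynomials in $T_2^{-1}$ and the averages
$$\frac1n\sum_i\kappa_j(w_i)\,\partial^{\beta_1}\psi_i\otimes\cdots\otimes\partial^{\beta_j}\psi_i,\qquad j<r,$$
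where the derivatives are in $u$, at 0, and have order less than $r$.

Expression (11) involves only the first $r$ cumulants, so it can be used before admissibility is checked. Equate it to the term of degree $r$ in $\bar l(\hat\theta+u)$. Since $T_r=G_rq_r$, this linear equation determines $q_r^0$ from $q_1^0,\dots,q_{r-1}^0$.

The solution is bounded independently of $L$. For large $L$ the matrices $T_2$ and $J_w$ are bounded, with bounded inverses. The averages with $j=1$ are bounded by $EF+2A\tau+o(1)$. In those with $j\ge2$ the powers of $L$ cancel, by (3), and they are bounded by $\tau^j(1+|q_j^0|)$. Induction gives $|q_r^0|\le C_\tau$. We may therefore take $L$ so large that every cumulant in (3) is within $\eta/2$ of its central value.

*Step 3: the maximizer.* For any values of the $\xi_i$, the random part of the weights changes $n^{-1}\sum w_i\nabla^2l_i$ on $B$ by at most $2AL^{-1/2}\{EF+o(1)\}$. It changes $n^{-1}\sum w_ih_j(x_i)$ by at most $2AL^{-1/2}\{E|h_j|+o(1)\}$. Enlarge $L$ if necessary, and fix it. Then, for all values of the weights, the eigenvalues of $H/n$ are at least $\lambda/4$ on $B$ and $\sum w_ih_j(x_i)<0$ for every $j$. We can thus take $\mathcal E$ to be the sure event in Lemma 2.

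Conditions (D1) and (D2) hold, with $F_*\le1+\tau$, for $q$ in a fixed neighbourhood of $q^0$. So does (D3). To see this, note that the tilted densities of the $\xi_i$ form a compact family, with uniformly bounded total variation and with variances bounded below. Their characteristic functions are therefore $O(1/|t|)$ in modulus for large $t$, at most $1-ct^2$ for small $t$, and bounded away from 1 in between.

Since $T_1=O(|q-q^0|)$, Lemmas 1 and 2 apply on a fixed ball $|u|<\delta$ for all $q$ near $q^0$. They give $g_n(\hat\theta+u)=g^*(u)$ there.

*Step 4: matching the prior and the remaining terms.* The $\chi_i$ are jointly smooth in $z$ and $q$. The argument of Lemma 1 therefore also bounds the first two derivatives of $\Psi$ and $\Gamma$ in a fixed neighbourhood of $q^0$.

Because $\nabla_sK=0$ at $s(u)$, the derivative of $\Lambda$ with respect to $q$ is the partial derivative of $K$. A change in $q_r$ alters only the $r$th of the first $p$ cumulants. At $q^0$, the derivative of $\Lambda(u)$ in the direction $\dot q_r$ is consequently
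$$\frac{c_r}{r!}\,(G_r\dot q_r)(Nu)+O(|u|^{r+1}),\qquad c_1=L^{-1/2},\quad c_r=1\ \ (r\ge2).$$
Hence $\dot\Psi(q^0)$ is block triangular, and its inverse is bounded uniformly in $n$.

The bracket in (5) is $O(n^{-1})$ at $q^0$. The update map has derivative $O(|q-q^0|+n^{-1})$. The iterates thus stay within $O(n^{-1})$ of $q^0$, so they are admissible, and each update reduces the bracket by a factor $O(n^{-1})$. After $k$ updates the bracket is $O(n^{-k-1})$.

*Step 5: conclusion.* Apply (7) with $M=k$. Expand $\Lambda$, $\log a$ and $\bar l$ to degree $k+1$, and $\log\pi$ to degree $k-1$. By Step 4 the non-constant Taylor terms of $n\Lambda+\log a$ and of $n\bar l+\log\pi$ cancel, up to $O(n^{-k})$. Hence $g_n=C_n\pi_n\exp(r_n)$ on $|u|<\delta$, with
$$|r_n|\le C(n^{-k}+|u|^k+n|u|^{k+2})\le C'(n^{-k/2}+n|u|^{k+2}).$$
Reduce $\delta$ so that $C'|u|^{k+2}\le c|u|^2/2$ on this ball, with $c$ as in (9). Then $e_n'=O(n^{-k/2})$.

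Strong concavity gives $|\tilde\theta-\hat\theta|\le4|S(0)|/(n\lambda)$. The vector $S(0)$ has mean $nT_1=O(1)$, and its random part is a sum of at most $n$ bounded independent terms. By Hoeffding's inequality and (9), both $Q_n$ and $\Pi_n$ give exponentially small mass to $|u|\ge\delta$. Now (10) yields the total variation bound and $\log C_n=O(n^{-k/2})$, which proves (6).

*Step 6: the tied version.* The functions $l_i^\circ$ are independent and identically distributed, with an integrable envelope. Their score at $\theta_0$ has mean 0 and covariance $I$, since $E\alpha_{ij}^2=1/d$.

Because $I$ is non-singular, the $d$ scores in a group are linearly independent with positive probability. Conditionally on such scores, their combination with coefficients $\alpha_{ij}$ has a density on $\mathbb R^d$. The score of $l_i^\circ$ therefore satisfies (C4) for every $k$.

Steps 1, 2, 4 and 5 use no other property of the randomly weighted terms. In Step 3 the two perturbations remain $O(L^{-1/2})$, because a proportion at most $d/L$ of the weights is changed, each by $O(L^{1/2})$. ∎

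### 5.2. *Proof of Theorem 2*

Take $R=\{1,\dots,n\}$ and $F_i=F(x_i)$, so that $F_*=o(n^\epsilon)$ for every $\epsilon>0$. Put
$$\Delta_n=n^{-1/2}+|J_n-I_n|+\Big|\frac1n\sum_i\frac{\nabla^3f_{\hat\theta}(x_i)}{f_{\hat\theta}(x_i)}\Big| .$$
Note that $I_n-J_n$ is the average of $\nabla^2f/f$ at $\hat\theta$. Both $\nabla^2f/f$ and $\nabla^3f/f$ have mean 0 and finite variance at $\theta_0$, and both have integrable Lipschitz constants. The central limit theorem and the law of the iterated logarithm give $\Delta_n=O_p(n^{-1/2})$ and $\Delta_n=O\{(\log\log n/n)^{1/2}\}$ almost surely. It suffices to prove the bounds $C\Delta_n$ in (a) and $Cn^{-1/2}\Delta_n$ in (b).

In (b), the linear operator defining $\Omega$ converges to a positive definite limit, so $\Omega=O(\Delta_n)$. Thus $\mu_i=1+O(F_i/n)$ and $v_i=1+O(\Delta_nF_i^2)$, and both tend to 1 uniformly in $i$. In both (a) and (b), conditions (D1) and (D2) hold, and (D3) follows from the gamma characteristic function.

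*The exceptional event.* Let $\mathcal E_1$ be the event that, summing over odd $i$ only, $\sum w_ih_j(x_i)<0$ for all $j$ and the eigenvalues of $-n^{-1}\sum w_i\nabla^2l_i$ are at least $\lambda/4$ on $B$. Define $\mathcal E_2$ likewise for even $i$, and let $\mathcal E=\mathcal E_1\cap\mathcal E_2$. By the choice of $B$, each $\mathcal E_j$ holds when finitely many weighted averages are close to their limits. Rosenthal's inequality gives $P(\mathcal E_j^c)=O(n^{-m})$ for every $m$.

Let $W_1$ and $W_2$ be the sums of the odd and the even weights. Then
$$|\det H(u)|\le CF_*^d(1+W_1)^d(1+W_2)^d .$$
The argument for (8), applied to the even indices, shows that the conditional expectation of $(1+W_2)^d\phi_\epsilon\{S(u)\}$ given the odd weights is at most $Cn^d$, uniformly in $\epsilon$ and $u\in U$. By the Cauchy–Schwarz inequality,
$$E\big[1_{\mathcal E_1^c}|\det H(u)|\,\phi_\epsilon\{S(u)\}\big]\le Cn^{3d}P(\mathcal E_1^c)^{1/2}.$$
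The same holds for $\mathcal E_2$. Lemma 2 therefore applies with $e_n=O(n^{-m})$ for every $m$.

Let $W=\{|u|\le n^{-1/3}\}$, which lies in the interior of $U$. On $\mathcal E$ we have $|\tilde\theta-\hat\theta|\le C|S(0)|/n$, and $ES(0)=O(1)$. Rosenthal's inequality and (9) show that both laws give mass $O(n^{-m})$ to $W^c$. It remains to compare $g^*$ with $\pi_n$ on $W$, using (7) with $M=1$.

*Part (a).* Here $T_1=0$, $T_2=I_n$ and $J_w=J_n$, so
$$\Lambda(u)=-\tfrac12u^TJ_nI_n^{-1}J_nu+O(|u|^3).$$
Hence $g^*=C_n\pi_n\exp(r_n)$ with $|r_n|\le C(n^{-1}+|u|+n\Delta_n|u|^2+n|u|^3)$. This is bounded on $W$. By (9), $e_n'=O(\Delta_n)$, and (10) applies.

*Part (b).* Now $T_1=b/n$, $T_2=J_n$ and $J_w=J_n+O(n^{-1})$. Thus $s(0)=-J_n^{-1}b/n+O(n^{-2})$, and
$$\nabla\Lambda(0)=b/n+O(n^{-2}),\qquad\nabla^2\Lambda(0)=-J_n+O(n^{-1}). \tag{12}$$

The quantities $\nabla^3\Lambda(0)$ and $\nabla\log a_0(0)$ are smooth functions of finitely many bounded averages. With error $O(\Delta_n)$, we may calculate them for exponential weights and with $I_n$ replaced by $J_n$. The recipe is equivariant under linear changes of parameter, so take $J_n=\mathrm{Id}$.

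Write $\langle\cdot\rangle$ for the average over $i$, and let $M_i=\nabla^3l_i(\hat\theta)$. Expressing $\nabla^3f/f$ through derivatives of $\log f$ gives, for vectors $e$ and $u$,
$$\big\langle M_i[e,e,u]-(\psi_i^Tu)\,e^TH_ie-2(\psi_i^Te)\,e^TH_iu+(\psi_i^Te)^2\psi_i^Tu\big\rangle=O(\Delta_n|e|^2|u|). \tag{13}$$

For exponential weights, $\chi_i(z)=z+z^2/2+z^3/3+\cdots$. The terms of $K$ of degree at most 3 in $(s,u)$ are
$$-s^Tu+\tfrac12|s|^2+\big\langle\tfrac12M_i[s,u,u]-(\psi_i^Ts)\,s^TH_iu+\tfrac13(\psi_i^Ts)^3\big\rangle .$$
The quadratic part is minimized at $s=u$, so the cubic term of $\Lambda$ is the last average evaluated at $s=u$. By (13) with $e=u$, it equals
$$\tfrac16\langle M_i[u,u,u]\rangle+O(\Delta_n|u|^3).$$
This agrees with the cubic term of $\bar l$ up to the stated error.

To first order in $u$,
$$\bar H=\mathrm{Id}+\big\langle(\psi_i^Tu)H_i-M_i[\cdot,\cdot,u]\big\rangle,\qquad V=\mathrm{Id}+\big\langle2(\psi_i^Tu)\psi_i\psi_i^T-H_iu\psi_i^T-\psi_iu^TH_i\big\rangle .$$
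The linear term of $\log a_0$ is therefore
$$\big\langle(\psi_i^Tu)\operatorname{tr}H_i-\operatorname{tr}M_i[\cdot,\cdot,u]-(\psi_i^Tu)|\psi_i|^2+\psi_i^TH_iu\big\rangle=-\langle\psi_i^TH_iu\rangle+O(\Delta_n|u|),$$
where we have summed (13) over an orthonormal basis of vectors $e$. By (12) and the definition of $b$,
$$n\nabla\Lambda(0)+\nabla\log a_0(0)=\nabla\log\pi(\hat\theta)+O(\Delta_n).$$

Collecting terms, we obtain $g^*=C_n\pi_n\exp(r_n)$ with
$$|r_n|\le C\{n^{-1}+|u|^2+n|u|^4+\Delta_n(|u|+n|u|^3)\}.$$
This is bounded on $W$. By (9), $e_n'=O(n^{-1/2}\Delta_n)$, and (10) completes the proof. ∎

### 5.3. *Proof of Theorem 3*

*Part (a).* Take the $N(\theta,1)$ model with $\Theta=\mathbb R$ and $\theta_0=0$, and the prior $\pi(\theta)\propto\exp(-\theta_+^k)$ on $[-1,1]$. Conditions (C1)–(C4) hold. By the central limit theorem and the Hewitt–Savage law, $y_n=\sqrt n\,\bar x$ almost surely lies in $[-1,1]$ infinitely often. Pass to a subsequence on which $y_n\to y$, and suppose that $\|Q_n-\Pi_n\|=o(n^{-k/2})$.

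With $Z$ standard normal, the posterior log characteristic function of $\sqrt n(\theta-\bar x)$ is, uniformly for $|t|\le1$,
$$-\tfrac12t^2-n^{-k/2}E\big\{(Z+y_n)_+^k(e^{\mathrm itZ+t^2/2}-1)\big\}+O(n^{-k}). \tag{14}$$

The WLB gives $\sqrt n(\tilde\theta-\bar x)=Y/\bar w$, where $Y=n^{-1/2}\sum w_i(x_i-\bar x)$ and $\bar w\in[1,C]$ is the average weight. The ratio is tight and $\operatorname{var}Y$ is bounded, so $EY$ is bounded. Write $\bar w=\omega+n^{-1/2}Y'$ with $\omega=E\bar w$. All moments of $(Y,Y')$ are bounded.

Expand $\exp(\mathrm itY/\bar w)$ to order $k$ in $n^{-1/2}Y'$. This gives $\exp(\mathrm itY/\omega)$ times a polynomial in $t$, $Y$ and $Y'$, with a remainder of expectation $O(n^{-(k+1)/2})$. By independence and boundedness of the weights, the joint cumulant generating function of $(Y,Y')$ equals its Taylor polynomial of degree $k+2$ up to $O(n^{-(k+1)/2})$, uniformly on bounded complex sets. Its term of degree $r\ge3$ is $O(n^{1-r/2})$. By Cauchy's formula this expansion may be differentiated. It follows that
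$$Ee^{\mathrm itY/\bar w}=e^{\mathrm i\nu_nt-\sigma_n^2t^2/2}\{1+n^{-1/2}P_n(t)+O(n^{-(k+1)/2})\}\qquad(|t|\le1),$$
where $\nu_n$, $\sigma_n$ and the degree and coefficients of the polynomial $P_n$ are bounded. The logarithm of this expression is within $O(n^{-(k+1)/2})$ of a polynomial whose degree depends only on $k$.

The two characteristic functions differ by at most $2\|Q_n-\Pi_n\|$, and they are bounded away from 0 on $[-1,1]$. Comparison with (14) shows that $t\mapsto E\{(Z+y)_+^ke^{\mathrm itZ+t^2/2}\}$ is a uniform limit on $[-1,1]$ of polynomials of bounded degree. It is therefore a polynomial. Its Taylor coefficients are non-zero multiples of the Hermite coefficients of $(z+y)_+^k$, so $(z+y)_+^k$ is itself a polynomial. This is a contradiction.

*Part (b).* Let each observation consist of a label $j\in\{1,2\}$, the two values being equally likely, and a $N(\theta_j,1)$ response. Take a bivariate normal prior with non-zero correlation. With independent weights, $\tilde\theta_1$ and $\tilde\theta_2$ are functions of disjoint sets of weights, and so they are independent.

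The posterior is normal with a correlation $\varrho_n$ satisfying $|\varrho_n|\ge c/n$. The quadrant above the two posterior medians has posterior probability $1/4+\arcsin(\varrho_n)/(2\pi)$. By independence, its $Q_n$-probability is within $2\|Q_n-\Pi_n\|$ of $1/4$. Hence $\|Q_n-\Pi_n\|\ge|\varrho_n|/(6\pi)$. ∎

## 6. DISCUSSION

In the models considered here, first-order accuracy is not an inherent limit of the WLB: the weight distribution can carry the prior and the shape of the likelihood to any fixed order. The gamma weights are the simpler recipe, since they need only scores, Hessians and one linear system. The weights of Theorem 1 establish what is attainable, but their constants may be large. We have not studied either scheme in small samples, in growing dimension or under misspecification.

Several authors have extended the theory of the WLB. Lyddon *et al.* (2019) obtained its normal limit under misspecification. Fong *et al.* (2019) introduced prior information through pseudo-observations, and Newton *et al.* (2021) did so through a penalty. Rosen and Xu (2026) proved a first-order theorem under constraints. The closest work is that of Pompe (2021), who derived a one-term Edgeworth expansion for the penalized WLB with identically distributed weights and deduced convergence in total variation. She showed that the penalty reproduces the prior's contribution to the $n^{-1/2}$ term, but that other contributions to this term generally fail to match. The weights (1) remove the whole discrepancy at that order. Our argument also dispenses with her assumption that the first and second derivatives of the log-density are linearly independent.

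The idea of choosing moments of bootstrap weights to gain accuracy is well established. For sampling distributions, see Mammen (1993), Barbe and Bertail (1995) and Zhilova (2020). For nonparametric posteriors of a mean, see Weng (1989) and Lo (1993). In the published discussion of Newton and Raftery (1994), Lo examined the role of the skewness of the weights, and Tu proposed transforming the WLB output to reach second order for a given prior.

The density formula and expansion in Section 4 adapt the saddlepoint method of Daniels (1954), as developed for $M$-estimates by Field (1982), Skovgaard (1990) and Almudevar *et al.* (2000). What is added here is the inversion of that expansion to find the weights, together with the scaling (2)–(3), which keeps them positive and bounded at every order.
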